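\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{dsfont,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\lVert#1\rVert_0}
\newcommand{\ind}{\mathds{1}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\providecommand{\argmin}{\mathop{\rm argmin}}

\begin{document}

\begin{center}
{\LARGE Pricing Cardinality Constraints in\\[2mm] Single-Leader-Multi-Follower games}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We determine when a leader can enforce cardinality constraints on the equilibrium of her followers by anonymous prices. The followers split their demands among stations with affine congestion costs, each station admits a limited number of users, and the leader posts one toll per station. For polymatroid strategy sets we prove a theorem of the alternative for feasibility, and we show that every feasible instance has a least price vector. For the facility location model of Aussel, Lasluisa and Salas, the problem is polynomial-time equivalent to solving simple stochastic games, already for identical stations of capacity one. The recent algorithms for these games therefore solve it without enumerating supports. Matroids are the exact limit: admitting any other clutter of strategies makes the problem NP-complete. Finally, for random preferences and a small capacity surplus, tolls attain the optimal welfare under direct interdiction up to an additive term logarithmic in the number of followers.

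\bigskip

\section{Introduction}\label{sec:intro}

In a Single-Leader-Multi-Follower (SLMF) game, a leader fixes a parameter and several followers answer with a Nash equilibrium. Aussel, Lasluisa and Salas \cite{ALS} introduced cardinality constraints on this answer. In their guiding example, driver $i$ buys a share $y_{is}$ of her energy at charging station $s$, and the station can have at most $K_s$ customers, however little each of them buys:
\begin{equation}\label{eq:card}
\norm{y_{\bullet,s}}=|\{i\,:\,y_{is}\neq 0\}|\le K_s .
\end{equation}
They compare two ways of obtaining \eqref{eq:card}. In the \emph{upper-level} formulation, the planner only chooses which stations to build. In the \emph{mixed} formulation, she may also forbid any driver to use any station. The second is much better in their experiments, but they regard such a power of interdiction as unrealistic, and they ask for a mechanism under which the drivers comply voluntarily.

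The natural candidate is a toll at each station, the same for everybody. For constraints on the loads $\sum_i y_{is}$, tolls are well understood: they are Lagrange multipliers (see, e.g., \cite{FJM,Swamy,HarksSchwarz}). That theory does not cover \eqref{eq:card}, because a toll is paid per unit while the constraint counts users. The method available so far is the complementarity reformulation of \cite{ALS}, solved by branching. Since linear bilevel programming and linear programming with a cardinality constraint are both NP-hard \cite{Jeroslow,Bienstock}, one might expect that nothing better is possible.

Our starting point is a change of variables. In terms of the \emph{full prices} of the stations, toll plus congestion, the equilibrium conditions and the cardinality constraints together become the dynamic programming inequalities of a zero-sum stochastic game. This leads to the following results.

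\begin{itemize}
\item[(i)] \emph{Duality.} In the model of \cite{ALS}, either some tolls keep every station within its capacity, or some tolls overcrowd every station at once, and never both. More precisely, if $y(\tau)$ is the equilibrium under the tolls $\tau$, then
\begin{equation}\label{eq:minmax}
\min_{\tau\ge0}\max_{s}\big(\norm{y_{\bullet,s}(\tau)}-K_s\big)_+
=\max_{\tau\ge0}\min_{s}\big(\norm{y_{\bullet,s}(\tau)}-K_s\big)_+ .
\end{equation}
The alternative extends to all polymatroid strategy sets, and a feasible instance always has a least vector of full prices (Theorems \ref{thm:least} and \ref{thm:alt}).

\item[(ii)] \emph{Complexity.} In the model of \cite{ALS}, deciding feasibility and computing the least prices are polynomial-time equivalent to solving simple stochastic games (Theorems \ref{thm:toSSG} and \ref{thm:fromSSG}). With the algorithm of the recent preprint \cite{IJ}, both tasks take polynomial time.

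\item[(iii)] \emph{Sharpness.} The equivalence survives if we admit followers who split their demand among the bases of a fixed matroid. For every other clutter, feasibility is NP-complete (Theorem \ref{thm:dichotomy}). It is also NP-complete for the upper-level formulation, which has no tolls (Proposition \ref{prop:upper}).

\item[(iv)] \emph{Welfare.} If the spare capacity covers the number of near-ties in the preferences, then tolls can replace interdiction, at a loss proportional to that number (Theorem \ref{thm:welfare}). The equilibrium is unique, so no optimistic selection is involved.
\end{itemize}

Let us situate these results. Least prices and ascending price processes for substitutes go back to \cite{KelsoCrawford,GulStacchetti}, and the role of ties in overdemand is studied in \cite{HMRRV}. Matroids delimit other good properties of congestion games \cite{ARV,HarksTimmermans}. The correspondence between monotone systems of inequalities and mean-payoff games, on which we rely, is developed in \cite{AGG,BodirskyMamino,AGS}. In bilevel pricing, tropical methods appear in \cite{ABEG}, and customers who respond by projecting onto a simplex appear in \cite{JAAG}. The cardinality constraint in \cite{GLNX} limits the number of tolled links, which is a variable of the leader. To our knowledge, no duality or complexity result was known for tolls that bound the support of the followers' equilibrium.

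Section \ref{sec:pre} collects the tools. Section \ref{sec:priced} introduces the priced game and proves the existence results, and Section \ref{sec:complexity} settles its complexity. Section \ref{sec:app} compares tolls with the two formulations of \cite{ALS}.

\section{Preliminaries and notation}\label{sec:pre}

We write $a_+=\max\{a,0\}$, $\odot$ for the componentwise product, $\ind_A$ for the indicator vector of a set $A$, $\ind$ for the all-ones vector, and $z(A)=\sum_{s\in A}z_s$. Inequalities, minima and maxima of vectors are componentwise. In complexity statements, data are rational and written in binary, and polynomial-time equivalence refers to Turing reductions.

\paragraph{Base polytopes:} Let $S$ be finite and let $r:2^S\to\R$ be submodular and nondecreasing, with $r(\emptyset)=0$. Its \emph{base polytope} is
\[
P=\{z\in\R^S\,:\,z(A)\le r(A)\ \ \forall A\subseteq S,\ \ z(S)=r(S)\}\subset\R^S_+ .
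\]
A set $A$ is \emph{tight} for $z\in P$ if $z(A)=r(A)$. For instance, a nonempty set $\{z:0\le z\le b,\ z(S)=d\}$ is the base polytope of $r(A)=\min\{d,b(A)\}$. We will use Edmonds' optimality criterion.

\begin{proposition}[see \cite{Fujishige}]\label{prop:greedy}
A point $z\in P$ minimizes $\langle g,\cdot\rangle$ over $P$ if and only if every sublevel set $\{s:g_s\le c\}$ of $g$ is tight for $z$.
\end{proposition}

\paragraph{Topical maps:} A map $F:\R^d\to\R^{d'}$ is \emph{topical} if it is order-preserving and $F(w+c\ind)=F(w)+c\ind$ for all $c\in\R$. Such a map is nonexpansive for the supremum norm.

\begin{proposition}[Kohlberg \cite{Kohlberg}]\label{prop:Kohlberg}
If $F:\R^d\to\R^d$ is piecewise affine and nonexpansive for some norm, then there exist $v,\chi\in\R^d$ such that $F(v+t\chi)=v+(t+1)\chi$ for all $t\ge0$. In particular, $\chi=\lim_k F^k(w)/k$ for every $w$.
\end{proposition}

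\paragraph{Simple stochastic games:} Such a game has two sinks $\mathbf0,\mathbf1$ and a set $V$ of $M$ further vertices. Each $k\in V$ has two successors and is of type max, min or average. At vertices of the first two types a player picks the successor, and at those of the third type a fair coin does. The game is \emph{stopping} if a sink is reached almost surely, whatever the players do. For $w\in\R^V$, extended by $w_{\mathbf0}=0$ and $w_{\mathbf1}=1$, let $G_k(w)$ be the maximum, the minimum or the mean of $w$ over the successors of $k$, according to the type of $k$. The next lemma is standard.

\begin{lemma}\label{lem:ssg}
In a stopping game, $G$ has a unique fixed point $\val\in[0,1]^V$, whose entries are rationals with denominators at most $4^M$. For every $\varepsilon\in\R$ there is $w^\varepsilon$ with $w^\varepsilon=G(w^\varepsilon)+\varepsilon\ind$ and $\|w^\varepsilon-\val\|_\infty\le M2^M|\varepsilon|$.
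\end{lemma}

\begin{proof}
Give both sinks the number $0$. We can number $V$ by $1,\dots,M$ so that both successors of a max or min vertex, and at least one successor of an average vertex, have smaller numbers. Indeed, if a greedy numbering got stuck, the players could keep the play forever among the remaining vertices. Let $G_\varepsilon=G+\varepsilon\ind$, which is nonexpansive. Induction on $j$ gives
\[
|G_\varepsilon^k(w)_j-G_\varepsilon^k(w')_j|\le(1-2^{-j})\|w-w'\|_\infty\qquad\text{for all }k\ge j .
\]
So $G_\varepsilon^M$ is a contraction, and $G_\varepsilon$ has a unique fixed point $w^\varepsilon$. As $G$ preserves $[0,1]^V$, this cube contains $\val=w^0$. Since $\|G_\varepsilon^M(\val)-\val\|_\infty\le M|\varepsilon|$, we have $\|w^\varepsilon-\val\|_\infty\le(1-2^{-M})\|w^\varepsilon-\val\|_\infty+M|\varepsilon|$, which is the claimed bound.

Finally, fix at each max or min vertex a successor that is optimal for $\val$. The resulting game is stopping, so $\val$ is the unique solution of a linear system. Multiplied by $2$, this system is integral and the rows of its matrix have $\ell_1$-norm at most $4$. Cramer's rule and Hadamard's inequality bound the denominators.
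\end{proof}

We denote by SSG the problem of deciding whether $\val_o>1/2$, given a stopping game and a vertex $o\in V$. The restriction to stopping games loses no generality \cite{Condon}. No polynomial algorithm was known for over thirty years. Two recent preprints give deterministic algorithms: a quasipolynomial one for turn-based stochastic mean-payoff games \cite{OAI}, and a polynomial one that approximates the values of concurrent stochastic games within any prescribed error \cite{IJ}. Both solve SSG. We use them only in Corollary \ref{cor:P}.

A \emph{game circuit} is a circuit whose gates take a maximum, take a minimum, form a convex combination with rational weights, or add a rational constant. A \emph{game system} is a finite list of inequalities $w_k\ge C(w)$ in real variables, where each $C$ is a game circuit. The following fact is known in substance (see \cite{BodirskyMamino,AGS}).

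\begin{proposition}\label{prop:systems}
Solvability of game systems reduces in polynomial time to SSG.
\end{proposition}

\begin{proof}
Add the trivial inequalities $w_k\ge w_k$, and merge inequalities with the same left-hand side by a max gate. Then introduce a variable for each gate, required to be at least the result of that gate on the variables of its inputs. As gates are order-preserving, we get an equivalent system $w\ge F(w)$ in which each $F_k$ is a single gate. Take $v,\chi$ from Proposition \ref{prop:Kohlberg}. If $w\ge F(w)$, then $w\ge F^k(w)$ for all $k$, so $\chi\le0$. If $\chi\le 0$, then $v\ge F(v)$. Now $F$ is the dynamic programming operator of a turn-based stochastic game, and $\chi$ is its vector of mean-payoff values (see \cite{LiggettLippman,AGS}). Computing these values, with rewards and probabilities in binary, is polynomial-time equivalent to SSG \cite{AnderssonMiltersen}.
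\end{proof}

\section{SLMF games with priced cardinality constraints}\label{sec:priced}

There is a set $S$ of $m$ stations and a set $I$ of $n$ followers. Station $s$ has a congestion factor $\alpha_s>0$ and a capacity $K_s\in\Z_+$. Follower $i$ has preferences $p_i\in\R^S$ and chooses $y_i$ in a nonempty polytope $P_i\subset\R_+^S$. The vector of loads is $\ell(y)=\sum_{i}y_i$. The leader posts tolls $\tau\in\R^S$, and the \emph{full prices} are $\mu=\tau+\alpha\odot\ell(y)$. We study the game
\begin{equation}\label{eq:game}
\begin{array}{|c|c|}
\hline
\begin{array}{cl}
\displaystyle\min_{\tau,y}&\theta\big(\tau+\alpha\odot\ell(y)\big)\\
\text{s.t.}&\left\{\begin{array}{l}
\tau\ge\gamma\,\alpha\odot\ell(y),\\
\norm{y_{\bullet,s}}\le K_s,\ \forall s\in S,\\
y\in NEP(\tau)
\end{array}\right.
\end{array}
&
\begin{array}{cl}
\displaystyle\max_{y_i}&\displaystyle\sum_{s}\big(p_{is}-\tau_s-\alpha_s\ell_s(y)\big)y_{is}\\
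\text{s.t.}&y_i\in P_i
\end{array}\\
\hline
\text{Leader}&\text{$i$th Follower}\\
\hline
\end{array}
\end{equation}
where $NEP(\tau)$ is the set of Nash equilibria of the followers and $\gamma\ge0$ is given. For $\gamma=0$ the tolls are just nonnegative. For $\gamma=1$ they must be at least the marginal external cost of congestion. A follower with $P_i=\{z\ge0:z(S)=1\}$ is called a \emph{driver}. Drivers are the followers of \cite[Section 5]{ALS}, with $S$ the set of built stations.

\subsection{Reformulations}

For $\mu\in\R^S$ we define
\begin{equation}\label{eq:D}
D_i(\mu)=\argmin_{z\in P_i}\ \sum_{s}\Big((\mu_s-p_{is})z_s+\frac{\alpha_s}{2}z_s^2\Big),
\qquad N_s(\mu)=|\{i:D_{is}(\mu)>0\}| .
\end{equation}
Each $D_i$ is a weighted projection of an affine function of $\mu$, so $D=(D_i)_{i\in I}$ is continuous.

\begin{lemma}\label{lem:prices}
For every $\tau$, the set $NEP(\tau)$ is a singleton. Moreover, $y\in NEP(\tau)$ if and only if $y=D(\tau+\alpha\odot\ell(y))$.
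\end{lemma}

\begin{proof}
Put $\mu=\tau+\alpha\odot\ell(y)$. The derivative of the payoff of follower $i$ with respect to $y_{is}$ is $-g_{is}$, where
\begin{equation}\label{eq:g}
g_{is}=\mu_s-p_{is}+\alpha_sy_{is}.
\end{equation}
By concavity, $y$ is an equilibrium if and only if each $y_i$ minimizes $\langle g_i,\cdot\rangle$ over $P_i$. This is the optimality condition of \eqref{eq:D} at $z=y_i$. It is also the optimality condition for minimizing over $\prod_iP_i$ the strictly convex function $\sum_{i,s}(\tau_s-p_{is})y_{is}+\frac12\sum_s\alpha_s\big(\ell_s(y)^2+\sum_iy_{is}^2\big)$.
\end{proof}

Hence $\mu\mapsto(\mu-\alpha\odot\ell(D(\mu)),D(\mu))$ is a homeomorphism from $\R^S$ onto the graph of $NEP$. Problem \eqref{eq:game} is therefore equivalent, for local as well as for global solutions, to minimizing $\theta$ over
\[
\cF=\big\{\mu\in\R^S\,:\,N_s(\mu)\le K_s\ \text{ and }\ \mu_s\ge(1+\gamma)\alpha_s\ell_s(D(\mu)),\ \ \forall s\in S\big\}.
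\]

In the rest of this section, every $P_i$ is the base polytope of a function $r_i$. We set
\[
h_{is}(\mu)=\mu_s+\alpha_sD_{is}(\mu).
\]
The next formula is a form of Fujishige's description of minimum-norm bases \cite{Fujishige}.

\begin{lemma}\label{lem:formula}
For all $i$ and $s$,
\begin{equation}\label{eq:formula}
h_{is}(\mu)=p_{is}+\max_{B\not\ni s}\ \min_{A\supseteq B\cup\{s\}}\
\frac{r_i(A)-r_i(B)+\sum_{t\in A\setminus B}(\mu_t-p_{it})/\alpha_t}{\sum_{t\in A\setminus B}1/\alpha_t}.
\end{equation}
In particular, $h_{is}$ is topical and piecewise affine, and $D(\mu+c\ind)=D(\mu)$ for all $c\in\R$.
\end{lemma}

\begin{proof}
We drop the index $i$ and put $z=D_i(\mu)$ and $g=\mu-p+\alpha\odot z$. The quotient in \eqref{eq:formula} is a weighted mean of $g$ over $A\setminus B$, plus a positive multiple of
\[
\delta(A,B)=r(A)-r(B)-z(A\setminus B).
\]
We must show that its max-min is $g_s$. By Proposition \ref{prop:greedy}, the sublevel sets of $g$ are tight for $z$. Take first $B=\{t:g_t<g_s\}$. For every admissible $A$ we have $\delta(A,B)\ge0$ and $g\ge g_s$ on $A\setminus B$, so the max-min is at least $g_s$. Conversely, given any $B\not\ni s$, take $A=B\cup\Lambda$ with $\Lambda=\{t:g_t\le g_s\}$. Then $g\le g_s$ on $A\setminus B$, and submodularity gives
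\[
r(A)-r(B)\le r(\Lambda)-r(\Lambda\cap B)\le z(\Lambda)-z(\Lambda\cap B)=z(A\setminus B).
\]
So $\delta(A,B)\le0$, and the max-min is at most $g_s$.
\end{proof}

A first consequence is a comparison principle: for all $\mu,\xi\in\R^S$,
\begin{equation}\label{eq:comparison}
\mu_s-\xi_s=\min_t(\mu_t-\xi_t)\quad\implies\quad N_s(\xi)\le N_s(\mu).
\end{equation}
Indeed, with $c=\mu_s-\xi_s$ we have $\xi+c\ind\le\mu$. Thus $h_{is}(\xi)+c\le h_{is}(\mu)$, that is, $D_{is}(\xi)\le D_{is}(\mu)$ for all $i$.

A second consequence is that the cardinality constraints can be removed. Let $T_s(\mu)$ be the $(K_s+1)$th largest of the numbers $h_{is}(\mu)$, $i\in I$, and let $T_s(\mu)=\mu_s$ if $K_s\ge n$. The map $T$ is topical and piecewise affine, and
\begin{equation}\label{eq:T}
T_s(\mu)\ge\mu_s,\qquad\text{with equality if and only if }N_s(\mu)\le K_s .
\end{equation}
As $\alpha_s\ell_s(D(\mu))=\sum_i(h_{is}(\mu)-\mu_s)$, we obtain
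\begin{equation}\label{eq:Psi}
\cF=\{\mu:\mu\ge\Psi(\mu)\},\qquad
\Psi_s(\mu)=\max\Big\{T_s(\mu),\ \frac{(1+\gamma)\sum_ih_{is}(\mu)}{1+(1+\gamma)n}\Big\}.
\end{equation}
If $T(\mu)=\mu$, then $\mu+c\ind\in\cF$ for large $c$. So feasibility does not depend on $\gamma$.

\subsection{Existence of solutions}

Tolls can fail even when the total capacity is sufficient.

\begin{example}
Take two drivers and two stations with $\alpha_s=K_s=1$, and put $\delta_i=p_{i1}-p_{i2}$. Driver $i$ uses only station $1$ if $\mu_1-\mu_2\le\delta_i-1$, only station $2$ if $\mu_1-\mu_2\ge\delta_i+1$, and both otherwise. So the drivers can be separated exactly when $|\delta_1-\delta_2|\ge2$. In the opposite case, the choice $\mu_1-\mu_2=(\delta_1+\delta_2)/2$ overcrowds both stations.\hfill$\Diamond$
\end{example}

When tolls do work, there is a canonical choice.

\begin{theorem}\label{thm:least}
Consider problem \eqref{eq:game} and assume that every $P_i$ is a base polytope. The sequence $(\Psi^k(0))_k$ is nondecreasing, and it is bounded if and only if the problem is feasible. In that case its limit $\mu^*$ has the following properties:
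\begin{itemize}
\item[(i)] $\mu^*$ is the least element of $\cF$, so it solves the problem for every nondecreasing $\theta$;
\item[(ii)] if $\theta$ is strictly increasing in each variable, then $\mu^*$ is the only local solution;
\item[(iii)] the lower bound on the tolls is attained at some station, and every station $s$ where it is not attained satisfies $N_s(\mu^*-\varepsilon\ind_{\{s\}})>K_s$ for all small $\varepsilon>0$.
\end{itemize}
\end{theorem}

\begin{proof}
The map $\Psi$ is continuous and order-preserving, and $\Psi(\mu)\ge\mu$ by \eqref{eq:T}. So the sequence is nondecreasing, and if it is bounded, its limit lies in $\cF$. Every $\mu\in\cF$ is nonnegative, hence $\mu\ge\Psi^k(0)$ for all $k$. This proves the first claim and $(i)$.

By \eqref{eq:Psi}, $\cF$ is closed under minima and under adding $c\ind$ with $c\ge0$. Let $\mu\in\cF\setminus\{\mu^*\}$ and $\bar c=\max_s(\mu_s-\mu_s^*)>0$. For $0\le c<\bar c$, the point $\min\{\mu,\mu^*+c\ind\}$ is feasible, lies below $\mu$ and differs from it. It tends to $\mu$ as $c\to\bar c$, which gives $(ii)$.

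If the lower bound were attained nowhere, $\mu^*-\varepsilon\ind$ would be feasible for small $\varepsilon>0$. If it is not attained at $s$, then $\mu^*-\varepsilon\ind_{\{s\}}$ still satisfies that bound, and also $\mu_t\ge\Psi_t(\mu)$ for all $t\ne s$. This point is not in $\cF$, so it violates the cardinality constraint at $s$.
\end{proof}

We now characterize feasibility. The only obstruction is a group of stations that can all be overcrowded while every follower uses the group as little as she can.

\begin{theorem}\label{thm:alt}
Assume that every $P_i$ is a base polytope. Then exactly one of the following assertions holds:
\begin{itemize}
\item[(a)] Problem \eqref{eq:game} is feasible.
\item[(b)] There exist $\xi\in\R^S$ and a nonempty $W\subseteq S$ such that $N_s(\xi)>K_s$ for all $s\in W$, and $D_i(\xi)$ minimizes $z\mapsto z(W)$ over $P_i$ for all $i\in I$.
\end{itemize}
If all followers are drivers, then $W=S$ in $(b)$, and \eqref{eq:minmax} holds.
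\end{theorem}

\begin{proof}
Assume $(b)$. For $c\ge0$, replacing $\xi$ by $\xi+c\ind_W$ adds to the objective in \eqref{eq:D} a term that is minimized at $D_i(\xi)$. So $D(\xi+c\ind_W)=D(\xi)$. Given any $\mu$, for large $c$ the smallest entry of $\mu-\xi-c\ind_W$ is attained at some $s\in W$. By \eqref{eq:comparison}, $N_s(\mu)\ge N_s(\xi)>K_s$. Hence $(a)$ fails.

Now apply Proposition \ref{prop:Kohlberg} to $T$. By \eqref{eq:T}, $\chi\ge0$, and $N_s(v+t\chi)>K_s$ exactly when $\chi_s>0$. If $\chi=0$, then $(a)$ holds. Otherwise, let $W$ be the set where $\chi$ is maximal, and let $\xi=v+t\chi$. All stations of $W$ are overcrowded. Since $P_i$ is bounded, for large $t$ the set $S\setminus W$ is a sublevel set of $\xi-p_i+\alpha\odot D_i(\xi)$. It is then tight for $D_i(\xi)$, which means that $D_i(\xi)$ minimizes $z(W)$ over $P_i$. So $(b)$ holds.

For a driver and $W\ne S$, the minimum of $z(W)$ is $0$, so nobody would use $W$. Thus $W=S$. By Lemma \ref{lem:prices} and the invariance of $D$ under constants, the equilibria $y(\tau)$ with $\tau\ge0$ are exactly the vectors $D(\mu)$ with $\mu\in\R^S$. The inequality $\ge$ in \eqref{eq:minmax} now follows from \eqref{eq:comparison}. If the left-hand side equals $k\ge1$, then the capacities $K_s+k-1$ are infeasible, and $(b)$ shows that the right-hand side is at least $k$.
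\end{proof}

\section{Complexity of priced cardinality constraints}\label{sec:complexity}

Both sides of the alternative have short certificates.

\begin{proposition}\label{prop:NPcoNP}
Assume that every $P_i$ is a base polytope, with $r_i$ computable in polynomial time. Then feasibility of \eqref{eq:game} is in $\mathrm{NP}\cap\mathrm{coNP}$, and $\mu^*$, if it exists, has polynomial encoding length.
\end{proposition}

\begin{proof}
Fix $\mu$, put $y=D(\mu)$, and define $g$ by \eqref{eq:g}. For a pair $(\mu',y')$ define $g'$ in the same way. Let $Q(\mu)$ be the set of pairs such that, for each $i$, we have $y_i'\in P_i$, all sublevel sets of $g_i$ are tight for $y_i'$, and $g'_{is}\le g'_{it}$ whenever $g_{is}\le g_{it}$. This polyhedron contains $(\mu,y)$. On it, every sublevel set of $g_i'$ is a sublevel set of $g_i$, so $y'=D(\mu')$ by Proposition \ref{prop:greedy}.

Each defining inequality has polynomial length. A solvable linear program with this property has an optimal solution of polynomial length, whatever the number of inequalities \cite{GLS}. In case $(a)$, take $\mu=\mu^*$, add the lower bounds on the tolls and the equations $y'_{is}=0$ wherever $y_{is}=0$, and minimize $\sum_s\mu'_s$. The optimal price vector is $\mu^*$. In case $(b)$, take $\mu=\xi$, add $y_i'(W)=r_i(S)-r_i(S\setminus W)$, and maximize $\eta\le1$ subject to $y'_{is}\ge\eta$ wherever $y_{is}>0$. This gives a short pair satisfying $(b)$. In both cases the identity $y'=D(\mu')$ can be checked in polynomial time, by Proposition \ref{prop:greedy} and submodular minimization \cite{GLS}.
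\end{proof}

\subsection{Reformulation as a stochastic game}

We call $i$ a \emph{box follower} if $P_i=\{z:0\le z\le b_i,\ z(S)=d_i\}$. This covers drivers, unequal demands and inaccessible stations. We call $i$ \emph{tabulated} if $P_i$ is a base polytope on a subset $S_i\subseteq S$, extended by zeros, and the input lists $r_i$ on all subsets of $S_i$.

\begin{theorem}\label{thm:toSSG}
Assume that each follower is a box follower or tabulated. Then deciding feasibility of \eqref{eq:game}, and computing $\mu^*$ exactly, reduce in polynomial time to SSG.
\end{theorem}

\begin{proof}
For a tabulated follower, formula \eqref{eq:formula} on $S_i$ is a game circuit $\hat h_{is}$ of size polynomial in the table. For $s\notin S_i$ we take $\hat h_{is}=\mu_s$.

For a box follower, that formula has exponential size. Instead, we introduce a variable $\nu_i$ and put
\[
z_{is}=\min\big\{b_{is},\ (\nu_i+p_{is}-\mu_s)_+/\alpha_s\big\}.
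\]
For each $\mu$, some value of $\nu_i$ gives $z_i(S)=d_i$, and then $z_i=D_i(\mu)$ by the KKT conditions. As $z_i$ is nondecreasing in $\nu_i$, the inequality $z_i(S)\ge d_i$ implies $z_i\ge D_i(\mu)$. With $\omega=\sum_s1/\alpha_s$, this inequality reads
\begin{equation}\label{eq:nu}
\nu_i\ \ge\ \frac{d_i}{\omega}+\sum_s\frac{1}{\omega\alpha_s}\max\big\{\nu_i-\alpha_sb_{is},\ \min\{\nu_i,\ \mu_s-p_{is}\}\big\},
\end{equation}
because the maximum equals $\nu_i-\alpha_sz_{is}$. The right-hand side is a game circuit, and so is
\[
\hat h_{is}=\mu_s+\alpha_sz_{is}=\min\big\{\mu_s+\alpha_sb_{is},\ \max\{\mu_s,\ \nu_i+p_{is}\}\big\}.
\]

Define $\hat T_s$ like $T_s$, with $\hat h$ in place of $h$. A sorting network computes it with $O(n^2)$ min and max gates. With one more variable $\mu_0$, consider the game system formed by \eqref{eq:nu} for all box followers and by
\[
\mu_s\ge\hat T_s,\qquad\mu_s\ge\frac{\mu_0+(1+\gamma)\sum_i\hat h_{is}}{1+(1+\gamma)n},\qquad s\in S .
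\]
Its solution set is invariant under adding constants, so we may take $\mu_0=0$. Every solution has $\hat h\ge h(\mu)$, and hence $\mu\in\cF$ by \eqref{eq:Psi}. Conversely, every $\mu\in\cF$ extends to a solution with $\hat h=h(\mu)$. Proposition \ref{prop:systems} thus decides feasibility. Adding the inequality $\mu_0\ge\mu_s-c$ decides whether $\mu_s^*\le c$. Since $\mu^*$ has polynomial length, bisection followed by continued fraction rounding computes it exactly.
\end{proof}

\begin{corollary}\label{cor:P}
For box and tabulated followers and nondecreasing $\theta$, an optimal solution of \eqref{eq:game} can be found, or infeasibility detected, in quasipolynomial time with the algorithm of \cite{OAI}, and in polynomial time with that of \cite{IJ}.
\end{corollary}

\subsection{Stochastic games as pricing problems}

The use of stochastic games cannot be avoided, even if the leader only wants no two drivers to share a station.

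\begin{theorem}\label{thm:fromSSG}
From a stopping game and a vertex $o$, one can construct in polynomial time an instance of \eqref{eq:game} such that
\begin{itemize}
\item[(i)] all followers are drivers, and $\alpha_s=K_s=1$ for all $s$;
\item[(ii)] the instance is feasible if and only if $\val_o\le1/2$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: a test for feasibility.} Consider an instance as in $(i)$ with $n\ge2$. For $\nu\in\R^I$, define the \emph{surplus} of driver $i$ as
\[
\sigma_i(\nu)=\sum_s\Big(\nu_i+p_{is}-\max_{j\ne i}(\nu_j+p_{js})\Big)_+ .
\]
We claim that the instance is feasible if $\sigma_i(\nu)\ge1$ for all $i$, and infeasible if $\sigma_i(\nu)<1$ for all $i$.

Let $\mu_s$ be the second largest of the numbers $\nu_j+p_{js}$, $j\in I$. Then $\sigma_i(\nu)=\sum_s(\nu_i+p_{is}-\mu_s)_+$. On the other hand, $D_{is}(\mu)=(\bar\nu_i+p_{is}-\mu_s)_+$, where $\bar\nu_i$ is the unique number for which these entries sum to $1$. In the first case $\bar\nu\le\nu$. A user $i$ of $s$ then has $\nu_i+p_{is}>\mu_s$, so there is at most one. In the second case $\bar\nu_i>\nu_i$ for all $i$. Every station then has at least two users, and Theorem \ref{thm:alt} applies with $W=S$.

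\medskip
\emph{Step 2: gadgets.} We will only use vectors $\nu=w/10$ with $w\in[-1,2]^I$, so that $|\nu_i-\nu_j|\le3/10$. We call $w_i$ the \emph{level} of driver $i$, and $\rho_i(w)=10(\sigma_i(w/10)-1)$ her \emph{residual}. There are two kinds of stations, and all preferences not mentioned equal $-1$.

A \emph{private} station of $i$, with margin $\beta\ge1/2$ and a nonempty set of rivals $J\not\ni i$, has $p_{is}=\beta$ and $p_{js}=0$ for $j\in J$. It adds $\beta+\nu_i-\max_{j\in J}\nu_j$ to $\sigma_i$. A station \emph{shared} by $i$ and $j$ has $p_{is}=p_{js}=0$. It adds $(\nu_i-\nu_j)_+$ to $\sigma_i$ and $(\nu_j-\nu_i)_+$ to $\sigma_j$. Neither kind adds anything to the other surpluses. We obtain four gadgets, with input drivers $a,b$ and output drivers $i,j$.
\begin{itemize}
\item \emph{Copy with shift $c\in[-1,1]$.} One private station with margin $1-c/10$ and rival $a$ gives $\rho_i=w_i-w_a-c$.
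\item \emph{Maximum.} One private station with margin $1$ and rivals $a,b$ gives $\rho_i=w_i-\max\{w_a,w_b\}$.
\item \emph{Average.} Two private stations with margin $1/2$, one with rival $a$ and one with rival $b$, give $\rho_i=2w_i-w_a-w_b$.
\item \emph{Pair.} Drivers $i$ and $j$ share a station, and have private stations with margin $1$ and rivals $a$ and $b$, respectively. Then
\[
\rho_i=w_i-w_a+(w_i-w_j)_+,\qquad\rho_j=w_j-w_b+(w_j-w_i)_+ .
\]
\end{itemize}
With $H(x,x')=\min\{x,(x+x')/2\}$, both residuals of a pair vanish at $w_i=H(w_a,w_b)$ and $w_j=H(w_b,w_a)$. To approximate a minimum we use a \emph{chain} of $L$ pairs. The first pair has inputs $a,b$. Each later pair has as inputs the first output of the preceding pair and $b$. With the levels just described, the first output of the last pair, which we call the output of the chain, has level
\begin{equation}\label{eq:chain}
\min\{w_a,w_b\}+2^{-L}(w_a-w_b)_+ .
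\end{equation}

\medskip
\emph{Step 3: the instance.} Put $\vartheta=\frac12+4^{-M-1}$. By Lemma \ref{lem:ssg}, either $\val_o\le1/2=\vartheta-4^{-M-1}$ or $\val_o\ge\vartheta+4^{-M-1}$. Put $\varepsilon=4^{-M-2}/(M2^M)$, and choose $L=O(M)$ with $2^{1-L}\le\varepsilon$.

Create one driver for each element of $V\cup\{\mathbf0,\mathbf1\}$. For each $k\in V$, build a maximum gadget, a chain or an average gadget, according to whether $k$ is of type max, min or average. Its inputs are the successors of $k$, and its other drivers are new and called \emph{auxiliary}. Make $k$ a copy of its output, with shift $0$. Finally, make $\mathbf1$ a copy of $\mathbf0$ with shift $1$, and $\mathbf0$ a copy of $o$ with shift $-\vartheta$. Each driver is an output of exactly one gadget, and there are $O(M^2)$ drivers and stations.

Any $w\in[-\frac12,\frac32]^V$ extends to all drivers as follows. Put $w_{\mathbf0}=0$ and $w_{\mathbf1}=1$, and give the auxiliary drivers the levels from Step 2 at which their residuals vanish. All levels stay in $[-\frac12,\frac32]$. By \eqref{eq:chain},
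\begin{equation}\label{eq:residuals}
\rho_{\mathbf1}=0,\qquad\rho_{\mathbf0}=\vartheta-w_o,\qquad
w_k-G_k(w)-\varepsilon\le\rho_k\le w_k-G_k(w)\quad(k\in V).
\end{equation}
This applies to the vectors $w^{\pm\varepsilon}$ of Lemma \ref{lem:ssg}, which lie within $4^{-M-2}$ of $\val$.

\medskip
\emph{Step 4: conclusion.} If $\val_o\le1/2$, take $w=w^{\varepsilon}$. All residuals are nonnegative by \eqref{eq:residuals}, so the instance is feasible by Step 1.

If $\val_o>1/2$, take $w=w^{-\varepsilon}$. The residuals are negative on $V\cup\{\mathbf0\}$ and zero elsewhere. Assign depth $0$ to $V\cup\{\mathbf0\}$, depth $1$ to $\mathbf1$, depth $2$ to the outputs of maximum and average gadgets, and depth $l+1$ to both outputs of the $l$th pair of a chain. Lower each level by $\eta$ times its depth, with $\eta>0$. In a gadget whose outputs have positive depth, all inputs have smaller depth, so they rise by at least $\eta$ relative to the outputs. Its residuals therefore become negative. For small $\eta$, the other residuals remain negative and the levels remain in $[-1,2]$. By Step 1, the instance is infeasible.
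\end{proof}

\subsection{Followers beyond matroids}

Let $\cA$ be a \emph{clutter} on a finite set $E$, that is, a nonempty family of subsets none of which contains another. The paths between two nodes of a network are an example. An \emph{$\cA$-follower} identifies $E$ with a set of stations and splits one unit among the members of $\cA$, so that $P_i=\mathrm{conv}\{\ind_A:A\in\cA\}$.

\begin{theorem}\label{thm:dichotomy}
Fix a clutter $\cA$, and consider the feasibility problem of \eqref{eq:game} with box followers and $\cA$-followers.
\begin{itemize}
\item[(i)] If $\cA$ is the family of bases of a matroid, the problem is polynomial-time equivalent to SSG.
\item[(ii)] Otherwise it is NP-complete, even with $\alpha=\ind$.
\end{itemize}
\end{theorem}

\begin{proof}
In case $(i)$ the $\cA$-followers are tabulated, so Theorems \ref{thm:toSSG} and \ref{thm:fromSSG} apply. In case $(ii)$ the problem is in NP: once the supports and the active constraints are guessed, the KKT conditions of \eqref{eq:D} form a linear system. We reduce from 3-SAT.

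A clutter is the family of bases of a matroid if and only if every edge of its polytope is parallel to a difference of two unit vectors \cite{GGMS}. Hence there is an edge $[\ind_A,\ind_B]$ with $|B\setminus A|\ge2$. Fix two elements $e,e'\in B\setminus A$, and a vector $q\in\Z^E$ with $q(A)=q(B)>q(A')$ for every other $A'\in\cA$. Put $R=(1+\gamma)n+1$, where $n$ is the number of followers created below.

A \emph{sensor} for the inequality $\mu_s\ge\mu_t+c$ is a box follower with $d_i=1$, $b_{it}=1$, $b_{is}=1/2$, all other bounds zero, $p_{is}=0$ and $p_{it}=1-c$. She always uses $t$, and we say that she lives there. By \eqref{eq:D}, she uses $s$ exactly when her inequality fails. To \emph{tie} two stations $s,t$ means to add sensors for $\mu_s\ge\mu_t$ and for $\mu_t\ge\mu_s$.

Create a reference station $0$, a station $l$ for each literal, and a station $C$ for each clause. Then add the following.
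\begin{itemize}
\item For each clause $C$, a sensor for $\mu_0\ge\mu_C+1$, and three sensors for $\mu_C\ge\mu_l$, one for each literal $l$ of $C$.
\item For each variable $x$, an $\cA$-follower on a new copy of $E$, with \emph{home} $A$ and preferences $R\ind+\ind_A+q$. In this copy, tie $e$ to $x$, tie $e'$ to $\bar x$, and tie all other elements to $0$.
\item One more $\cA$-follower on a new copy of $E$, with home $B$ and preferences $R\ind+\ind_B+q$. Tie all elements of this copy to $0$.
\end{itemize}
The capacity of a station is the number of sensors living there, plus $2$ if it is a clause, plus $1$ if it belongs to the home of an $\cA$-follower. At the indicator vector of her home, the gradient \eqref{eq:g} of an $\cA$-follower is $g=\mu-R\ind-q$ on her copy of $E$. So she plays this vector if and only if her home minimizes $A'\mapsto g(A')$ over $\cA$.

Suppose that $\mu\in\cF$. No $\cA$-follower can use a station outside her home. As $\cA$ is a clutter, she plays the indicator vector of her home. Only the clause stations then have places left. Hence tied stations have equal prices, and every clause $C$ contains a literal $l$ with $\mu_l\le\mu_C\le\mu_0-1$. For the last $\cA$-follower, $g(B)\le g(A)$ gives $(|B|-|A|)(\mu_0-R)\le0$. For the follower of $x$, $g(B)\ge g(A)$ gives
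\[
(|B|-|A|)(\mu_0-R)+(\mu_x-\mu_0)+(\mu_{\bar x}-\mu_0)\ge0 .
\]
So $\mu_x+\mu_{\bar x}\ge2\mu_0$. The literals with $\mu_l<\mu_0$ are therefore consistent, and they satisfy the formula.

Conversely, take a satisfying assignment. Give the price $R$ to station $0$, the price $R-1$ to clauses and true literals, and the price $R+1$ to false literals. Extend these prices along the ties. Only sensors for $\mu_C\ge\mu_l$ can fail, and at most two of them do in each clause. On each copy of $E$, the vector $\mu-R\ind$ sums to $0$ over $A$ and over $B$, and to at least $-1$ over any set. Since $q$ is integral, $A$ and $B$ minimize $g$, and all $\cA$-followers stay at home. Finally, every price is at least $(1+\gamma)n$ and every load is at most $n$. Thus $\mu\in\cF$.
\end{proof}

\section{Application to Facility location problems with cardinality constraints}\label{sec:app}

We return to the model of \cite[Section 5]{ALS}. A planner builds some of the candidate stations, and the followers are drivers on the built ones.

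\subsection{The upper-level formulation}

With tolls, the choice of stations is irrelevant to feasibility, because a high toll has the same effect as not building. So Theorem \ref{thm:toSSG} decides it. Without tolls the situation is different.

\begin{proposition}\label{prop:upper}
For $\tau=0$ and $\alpha=\ind$, it is NP-complete to decide whether some nonempty set of built stations has an equilibrium satisfying \eqref{eq:card}.
\end{proposition}

\begin{proof}
The equilibrium for given stations solves a convex quadratic program, so the problem is in NP. Given a 3-CNF formula, create an \emph{optional} station for each literal, a \emph{main} station for each clause, and two main stations $a_x,b_x$ for each variable $x$. Let $Q=n+2$, where $n$ is the number of drivers. Preferences not mentioned equal $-Q$.

Each literal $l$ of a variable $x$ has one \emph{commuter} to $a_x$, and one to each clause containing $l$. A commuter has preference $Q$ for $l$ and $0$ for her main station. Each variable $x$ has three \emph{testers}, with preference $0$ for $a_x$ and $3$ for $b_x$. Each main station has $R$ \emph{residents}, with preference $0$ for it. The capacity of $l$ is its number of commuters, that of $b_x$ is $R+3$, and that of the other main stations is $R+2$. Choose $R$ larger than the number of commuters plus three times the number of main stations. If a main station is not built, the total capacity is then smaller than the number of residents. So all main stations must be built.

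Marginal congestion costs lie in $[0,n+1]$. Hence no driver uses a station when her preference for another built station is higher by at least $Q$. Residents stay at their stations, testers use only $a_x$ and $b_x$, and a commuter uses her literal if it is built and her main station otherwise. So a clause respects its capacity exactly when one of its literals is built.

Let $k$ be the number of unbuilt literals of $x$. By Lemma \ref{lem:prices}, the three testers put the same share $z$ on $a_x$. Their marginal payoff at $a_x$ exceeds that at $b_x$ by $1-k-8z$, so $z>0$ if and only if $k=0$. Thus $a_x$ has $R+3$ users if $k=0$, and $R+k\le R+2$ users otherwise. The remaining capacities are always respected. Feasible choices therefore correspond to consistent sets of literals that meet every clause.
\end{proof}

\subsection{Tolls and the mixed formulation}

Fix the set $S$ of built stations. We let $\tau_s$ be the whole price of a charge, so that $p_{is}$ is the preference before any payment. Payments cancel in the social welfare. Up to a positive factor and the construction costs, the planner's objective in \cite{ALS} is then
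\[
\SW(y)=\sum_{i,s}p_{is}y_{is}-\sum_s\alpha_s\ell_s(y)^2 .
\]
Every outcome of the mixed formulation satisfies \eqref{eq:card}, and hence $\ell(y)\le K$. We compare tolls with all profiles that satisfy this weaker condition.

For $s\neq t$, let $\kappa_{st}$ be the largest number of drivers whose differences $p_{is}-p_{it}$ lie in one closed interval of length $\alpha_s+\alpha_t$. The number of near-ties is $\kappa=\sum_{\{s,t\}}\kappa_{st}$, where the sum runs over unordered pairs. Let $\Delta$ be an upper bound for all $|p_{is}-p_{it}|$.

\begin{theorem}\label{thm:welfare}
Consider problem \eqref{eq:game} with $\gamma=1$, and assume that
\begin{itemize}
\item[(i)] all followers are drivers;
\item[(ii)] $\sum_sK_s>n+\kappa-m$.
\end{itemize}
Then the problem is feasible, and the equilibrium $y^*=D(\mu^*)$ at the least prices satisfies
\[
\SW(y^*)\ \ge\ \SW(y)-\kappa\Big(\Delta+3\max_s\alpha_s(K_s+1)\Big)
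\]
for every $y\in\prod_iP_i$ with $\ell(y)\le K$.
\end{theorem}

\begin{proof}
For any $\mu$, write $\alpha_sD_{is}(\mu)=(\nu_i+p_{is}-\mu_s)_+$, where the multiplier $\nu_i$ is unique and continuous in $\mu$. Let $A_i=\{s:\nu_i+p_{is}\ge\mu_s\}$, which contains the support of $D_i(\mu)$. If $s,t\in A_i$, then $p_{is}-p_{it}\in\mu_s-\mu_t+[-\alpha_t,\alpha_s]$. Therefore
\begin{equation}\label{eq:ties}
\sum_i(|A_i|-1)\le\sum_i\binom{|A_i|}{2}\le\kappa .
\end{equation}
So $\sum_sN_s(\mu)\le n+\kappa<\sum_s(K_s+1)$. No prices overcrowd all stations, and Theorem \ref{thm:alt} gives feasibility.

Now take $\mu=\mu^*$, and put $\ell^*=\ell(y^*)$ and $\lambda_s=\mu_s-2\alpha_s\ell_s^*\ge0$. If $\lambda_s>0$, then Theorem \ref{thm:least}$(iii)$ and the continuity of $\nu$ show that more than $K_s$ drivers have $s\in A_i$. Hence, by \eqref{eq:ties},
\begin{equation}\label{eq:unused}
\sum_{s:\,\lambda_s>0}(K_s-\ell^*_s)\le\sum_s\sum_{i:\,s\in A_i}(1-y^*_{is})=\sum_i(|A_i|-1)\le\kappa ,
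\end{equation}
and each term on the left is nonnegative. The same theorem provides a station $t$ with $\lambda_t=0$, so that $\mu_t\le2\alpha_tK_t$. If $\lambda_s>0$, choose $i$ with $s\in A_i$. As $\nu_i+p_{it}-\mu_t\le\alpha_t$, we get
\begin{equation}\label{eq:lambda}
\lambda_s\le\mu_s\le\nu_i+p_{is}\le\Delta+\alpha_t(2K_t+1).
\end{equation}

By the concavity of $\SW$, and since $y_i(S)=y_i^*(S)$,
\[
\SW(y)-\SW(y^*)\le\sum_{i,s}(\nu_i+p_{is}-\mu_s)(y_{is}-y^*_{is})+\sum_s\lambda_s\big(\ell_s(y)-\ell^*_s\big).
\]
In the first sum, driver $i$ contributes at most $\max_s\alpha_sy^*_{is}-\sum_s\alpha_s(y^*_{is})^2$. This is $0$ if she uses one station, and at most $\max_s\alpha_s/4$ otherwise. By \eqref{eq:ties}, at most $\kappa$ drivers use several stations. By \eqref{eq:unused} and \eqref{eq:lambda}, the second sum is at most $\kappa(\Delta+\alpha_t(2K_t+1))$. The result follows by adding the two bounds.
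\end{proof}

The mixed formulation requires $\sum_sK_s\ge n$. Whenever it is feasible, hypothesis $(ii)$ thus holds after raising each capacity by $\lfloor\kappa/m\rfloor$. In \cite{ALS} the congestion factors scale like $1/K_s$, which is of order $1/n$ when capacities grow with the population. In that regime $\kappa$ is small.

\begin{corollary}\label{cor:random}
Fix $m$ and constants $a,\beta,\Delta>0$. Consider $m$ candidate stations and $n\ge2$ drivers, with $\alpha_s\le a/n$ and $K_s\le n$. Assume that the vectors $p_i$ are independent, and that each $p_{is}-p_{it}$, $s\ne t$, lies in $[-\Delta,\Delta]$ and has a density bounded by $\beta$. Then there is $C=C(m,a,\beta,\Delta)$ such that, with probability at least $1-1/n$, the following holds for every set of built stations of total capacity at least $n+C\log n$: the least prices for $\gamma=1$ exist, and their equilibrium has welfare at least that of the best interdiction minus $C\log n$.
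\end{corollary}

\begin{proof}
If $\kappa_{st}>k$, then for some $i$ there are $k$ other drivers whose differences lie in $p_{is}-p_{it}+[0,2a/n]$. This has probability at most $n\binom nk(2a\beta/n)^k\le n(2ea\beta/k)^k$. For a suitable $k=O(\log n)$, the bound is below $1/(nm^2)$. So with probability at least $1-1/n$, we have $\kappa\le m^2k$ for all sets of built stations at once. Since $\alpha_s(K_s+1)\le2a$, Theorem \ref{thm:welfare} gives the claim.
\end{proof}

\section{Conclusions}

Cardinality constraints on a congestion equilibrium have an exact duality theory when the leader acts through tolls and the strategy sets are base polytopes. For the charging model of \cite{ALS}, enforcing them by tolls is computationally equivalent to solving a simple stochastic game. When few drivers have nearly tied preferences and there is some spare capacity, the least prices provide the mechanism asked for in \cite{ALS}: the drivers respect all capacities in their unique equilibrium, and little welfare is lost with respect to interdiction.

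Our exact optimization results concern objectives that are nondecreasing in the full prices. Welfare is treated up to an additive error, and we do not optimize the choice of stations. For base polytopes given by an oracle, we have proved membership in $\mathrm{NP}\cap\mathrm{coNP}$, but not a reduction to SSG. Congestion costs that are nonlinear, or whose slopes depend on the follower, remain open.

\end{document}
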